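# Second Order Analysis beyond Parabolas: An Exact Chain Rule for Subanalytic Convex Outer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the second order epi-derivative of $g(F(x))$, where $F$ is a smooth map of finite dimensional spaces and $g$ is any closed, convex, globally subanalytic function. Metric subregularity and the existence of a multiplier are assumed, but no second order regularity of $g$. One formula uses ordinary limits along a single family of monomial curves with exponents between 1 and 2. A dual formula uses multipliers corrected by finitely many fractional powers. Each gives a necessary and sufficient condition for quadratic growth. We also obtain an exact formula for $\max\{f(q,x):q\in Q\}$ when the data are subanalytic, or smooth with finitely many maximizers of finite order. It replaces a formula of Ioffe, to which we give a counterexample.

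## 1. INTRODUCTION

Let $X$ and $Y$ be finite dimensional Euclidean spaces, $n=\dim X$, and let

$$f(x)=g(F(x)).$$

Here $F$ is a $C^1$ map from a neighborhood of $\bar x\in X$ to $Y$ with a second derivative at $\bar x$. The function $g:Y\to(-\infty,\infty]$ is convex, lower semicontinuous (l.s.c.) and finite at $\bar y=F(\bar x)$. Given $x^*$, put

$$\phi_t(h)=t^{-2}[f(\bar x+th)-f(\bar x)-t\langle x^*,h\rangle],$$

$$f''_-(\bar x,x^*;h)=\sup_{\varepsilon>0}\ \liminf_{t\to+0}\ \inf_{|h'-h|\le\varepsilon}\phi_t(h').$$

Replacing $\liminf$ by $\limsup$ defines $f''_+$. If the two agree for all $h$, then $f$ is *twice epi-differentiable* and we write $f''$.

Positivity of $f''_-(\bar x,0;h)$ for $h\neq0$ is equivalent to quadratic growth of $f$ at $\bar x$. So the task of second order theory is to compute this quantity from the data. The difficulty is that $h'$ approaches $h$ at an unknown rate. Ioffe [9] showed how to replace $F$ by its Taylor polynomial, and pointed out that the remaining limit in $h'$ keeps his formula from being a chain rule.

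There are two classical ways to proceed. The first restricts attention to the parabolas of Ben-Tal and Zowe [3]:

$$f''(\bar x,x^*;h)=\inf_z\ \liminf_{t\to+0,\ z'\to z}\phi_t(h+tz').\tag{1.1}$$

The second is Rockafellar's rule [15], in which $\Omega(x^*)$ is the set of Lagrange multipliers:

$$f''(\bar x,x^*;h)=\sup_{y^*\in\Omega(x^*)}\big[\tfrac12\langle y^*,F''(\bar x)(h,h)\rangle+g''_-(\bar y,y^*;F'(\bar x)h)\big].\tag{1.2}$$

Both hold, under a constraint qualification, for piecewise linear-quadratic $g$. The theory was extended by Cominetti [6] and Ioffe [9], then to second order regular sets [4, 5], and then to parabolically regular sets and functions [11, 12]. Each extension makes a second order assumption on $g$. Without one there is only the inequality $\ge$ in (1.2); see [2]. In fact both formulas can fail for a finite semialgebraic $g$ and a linear $F$ (Example 1).

We determine what replaces them for every subanalytic $g$. There are a basis $e_1,\dots,e_n$ and rational numbers $\beta_j\in[1,2]$ such that the curves

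$$\bar x+t^{\beta_1}z_1e_1+\dots+t^{\beta_n}z_ne_n,\qquad z_j\in\mathbb R,$$

carry all second order information about $f$, after exact penalization if $g$ is not continuous. Neither the basis nor the exponents depend on $h$ or on $F''(\bar x)$. Dually, (1.2) becomes exact when $y^*$ is replaced by $y^*+\sum c_it^{\alpha_i}\eta_i$, with fixed exponents $\alpha_i\in(0,1)$ and fixed independent vectors $\eta_i$.

The formulas are the point of the paper. Existence of the epi-derivative is known when $f$ itself is definable and prox-regular [13]. Corrections of an order between $t$ and $t^2$ occur in Penot's asymptotic tangent cones [14], and square root paths are familiar in sensitivity analysis [5]. The nearest relative of our Basic Lemma is the theorem of Schulz [17] that a smooth convex function of finite type has a weighted homogeneous principal part in linear coordinates. Our functions have no Taylor expansion, so the proof works with their sublevel sets.

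Section 2 states the main theorem and derives optimality conditions. It also shows that, for $C^\infty$ maps $F$, almost every constant shift of $F$ makes (1.2) valid at all points that have a multiplier. Section 3 gives the proof.

Section 4 treats the max-function. The classical exact results there assume quadratic growth in the inner maximization problem [4, 5, 18]. Building on Kawasaki [10], Ioffe proposed a formula without that assumption. We show that it is incorrect and prove one which, for subanalytic data, puts no restriction on the maximizers.

## 2. THE CHAIN RULE: STATEMENT AND COROLLARIES

"Subanalytic" will mean globally subanalytic. The class contains the semialgebraic functions and the restrictions of analytic functions to compact cubes. We use three facts from [7].

- **(S1)** The class is closed under first order definitions, hence under suprema, infima, conjugation and subdifferentiation.
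- **(S2)** For small $t>0$, a subanalytic function of $t$ is identically $0$, identically $\pm\infty$, or of the form $ct^\beta(1+o(1))$ with $c\ne0$ and $\beta$ rational. In particular it has a limit in $[-\infty,\infty]$.
- **(S3)** A subanalytic set is a finite union of analytic submanifolds.

A *dilation* of a Euclidean space $E$, with basis $e_j$ and *weights* $\beta_j$, is the family of maps

$$\delta_t\Big(\sum z_je_j\Big)=\sum t^{\beta_j}z_je_j,\qquad t>0.$$

Let $\rho:E\to[0,\infty]$ be convex with $\rho(0)=0$, and write $\rho_t(z)=t^{-2}\rho(\delta_tz)$. The dilation is *adapted* to $\rho$ if there are balls $B,B'$ of positive radius, not necessarily centered at $0$, such that

$$B\subset\{\rho_t\le1\}\subset B'\quad\text{for all small }t.\tag{2.1}$$

Suppose that $\rho$ is subanalytic, its domain spans $E$, and $\{\rho\le1\}$ is bounded. The Basic Lemma of Section 3 shows that an adapted dilation then exists. Its weights are uniquely determined rational numbers in $[0,2]$. They are the exponents in $t$ of $\sup\{|\ell(x)|:\rho(x)\le t^2\}$ for nonzero linear forms $\ell$.

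Returning to $f$, we set

$$A=F'(\bar x),\qquad w(h)=\tfrac12F''(\bar x)(h,h),$$

$$\Omega(x^*)=\{y^*\in\partial g(\bar y):A^*y^*=x^*\},$$

$$\operatorname{res}(y^*)=g(\bar y)+g^*(y^*)-\langle y^*,\bar y\rangle+|A^*y^*-x^*|^2.$$

The residual $\operatorname{res}$ is nonnegative and vanishes exactly on $\Omega(x^*)$. Our regularity hypothesis is metric subregularity:

**(H)** There is $\kappa>0$ such that, for $(x,r)$ near $(\bar x,f(\bar x))$,

$$\operatorname{dist}((x,r),\operatorname{epi}f)\le\kappa\operatorname{dist}((F(x),r),\operatorname{epi}g).$$

It follows from the basic constraint qualification $N_{\operatorname{dom}g}(\bar y)\cap\ker A^*=\{0\}$; see [16, Example 9.44].

Fix $\bar y^*\in\Omega(x^*)$ and $R>|\bar y^*|+\kappa(1+|x^*|)$, and introduce the exact penalty

$$G(y)=\min_{y'}\,[g(y')+R|y-y'|].$$

If $g$ is continuous at $\bar y$ and $R$ is large, then $G=g$ near $\bar y$. Consider

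$$\rho(x)=G(\bar y+Ax)-g(\bar y)-\langle x^*,x\rangle+|x|^2,$$

$$\sigma(\eta)=\begin{cases}\operatorname{res}(\bar y^*+\eta),&|\bar y^*+\eta|\le R,\\ \infty&\text{otherwise.}\end{cases}$$

We regard $\sigma$ as a function on the span of its domain. Neither function involves $h$ or $w$.

Let $\delta_t$ be adapted to $\rho$. Since $\rho(x)\ge|x|^2$, its weights lie in $[1,2]$. Hence

$$\pi=\lim_{t\to+0}t^{-1}\delta_t$$

exists and is the projection onto the coordinates of weight 1.

Let $\Delta_t$ be adapted to $\sigma$. Denote by $\eta_1,\dots,\eta_l$ those of its basis vectors whose weights $\alpha_1,\dots,\alpha_l$ lie strictly between 0 and 1. Let $\Lambda$ be the family of curves

$$\lambda(t)=y^*+\sum_{i=1}^lc_it^{\alpha_i}\eta_i,\qquad y^*\in\Omega(x^*),\quad c_i\in\mathbb R.$$

For $\lambda\in\Lambda$ put

$$g''_-(\bar y,\lambda;y)=\liminf_{t\to+0,\ y'\to y}t^{-2}[g(\bar y+ty')-g(\bar y)-t\langle\lambda(t),y'\rangle].$$

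For a constant curve this is the usual lower epi-derivative.

**THEOREM 1.** *Suppose that $g$ is subanalytic, (H) holds and $\Omega(x^*)\neq\emptyset$. Then $f$ is twice epi-differentiable at $\bar x$ with respect to $x^*$, and the following is true.*

*(a) For every $z\in X$ the limit*

$$\Psi(z)=\lim_{t\to+0}\frac{G(\bar y+A\delta_tz+t^2w(\pi z))-g(\bar y)-\langle x^*,\delta_tz\rangle}{t^2}$$

*exists in $(-\infty,\infty]$. The function $f''(\bar x,x^*;\cdot)$ is the l.s.c. hull of*

$$h\mapsto\inf\{\Psi(z):\pi z=h\},\tag{2.2}$$

*and it equals (2.2) on the relative interior of its domain.*

*(b) The vectors $\eta_i$ belong to $\ker A^*$, and for every $h$*

$$f''(\bar x,x^*;h)=\sup_{\lambda\in\Lambda}\,[\langle\lambda(0),w(h)\rangle+g''_-(\bar y,\lambda;Ah)].\tag{2.3}$$

Thus at most $\dim\ker A^*$ fractional terms are ever needed.

**Corollary 1.** *Under the assumptions of the theorem with $x^*=0$, the following are equivalent.*

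*(i) There is $c>0$ with $f(x)\ge f(\bar x)+c|x-\bar x|^2$ near $\bar x$.*

*(ii) There is $c>0$ with $\Psi(z)\ge c|\pi z|^2$ for all $z$.*

*(iii) For each $h\ne0$ there is $\lambda\in\Lambda$ with $\langle\lambda(0),w(h)\rangle+g''_-(\bar y,\lambda;Ah)>0$.*

*Proof.* By (a), condition (ii) says that $f''(\bar x,0;h)\ge c|h|^2$. By (b), condition (iii) says that $f''(\bar x,0;h)>0$ for $h\ne0$. Hence (i) implies (ii), and (ii) implies (iii). If (i) fails, compactness of the sphere gives a unit vector $h$ with $f''(\bar x,0;h)\le0$. ∎

**Corollary 2.** *In addition to the assumptions of the theorem, suppose that*

$$\operatorname{dist}(y^*,\operatorname{aff}\Omega(x^*))^2\le C\operatorname{res}(y^*)\quad\text{for }|y^*|\le R.$$

*Then (1.2) holds.*

*Proof.* Since $|\bar y^*|<R$, the set $\{\sigma=0\}$ spans $\operatorname{aff}\Omega(x^*)-\bar y^*$. A linear form that does not vanish on this set has exponent 0. A form that does is $O(t)$ on $\{\sigma\le t^2\}$. So no weight lies in $(0,1)$, and $\Lambda$ consists of constant curves. ∎

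The use of Sard's theorem in the next proof is in the spirit of [8]. Here, however, $x^*$ need not be generic.

**Corollary 3.** *Let $g$ be subanalytic and let $F$ be $C^\infty$ on an open set $U$. For almost every $b\in Y$, the function $g(F(\cdot)+b)$ has the following property. At every point of its domain and for every $x^*$ with $\Omega(x^*)\ne\emptyset$, the multiplier is unique, (H) holds and (1.2) is valid.*

*Proof.* Write the graph of $\partial g$ as a finite union of manifolds $\Gamma_i$. Almost every $b$ is a regular value of all the maps $(x,y,y^*)\mapsto y-F(x)$ on $U\times\Gamma_i$. Take such a $b$, and let $\bar y=F(\bar x)+b$ and $\bar y^*\in\Omega(x^*)$.

Every $d\in Y$ can be written as $\dot y(0)-Ah$, where $(y(t),y^*(t))$ is a smooth curve in the graph of $\partial g$ starting at $(\bar y,\bar y^*)$. Suppose that $\operatorname{res}(\bar y^*+\eta)\le t^2$. Fenchel's inequality and convexity give

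$$\begin{aligned}\langle\eta,y(t)-\bar y\rangle&\le t^2+g(y(t))-g(\bar y)-\langle\bar y^*,y(t)-\bar y\rangle\\&\le t^2+\langle y^*(t)-\bar y^*,y(t)-\bar y\rangle=O(t^2).\end{aligned}$$

As $|A^*\eta|\le t$, it follows that $\langle\eta,d\rangle\le Ct(1+|\eta|)$. Applying this to the vectors of a basis and their negatives, we get $|\eta|\le C't$ for small $t$.

Hence $\Omega(x^*)=\{\bar y^*\}$, and the estimate in Corollary 2 holds. The recession cone of $\Omega(x^*)$ is $N_{\operatorname{dom}g}(\bar y)\cap\ker A^*$. It is trivial, so (H) holds too. ∎

**Example 1.** Let

$$g(y)=(|y_1|^{3/2}-y_2)^++|y_3|^{4/3},\qquad F(x_1,x_2)=(x_1,x_2,x_2),$$

with $\bar x=x^*=0$ and $h=(1,0)$. The weights are $1$ and $3/2$. We have $\Psi(z)=z_2^{4/3}$ if $z_2\ge|z_1|^{3/2}$, and $\Psi(z)=\infty$ otherwise. Therefore $f''(0,0;h)=1$.

The right side of (1.1) is $\infty$. The only multiplier is $0$, and the right side of (1.2) is $0$. The correct value is produced in (2.3) by $\lambda(t)=\frac43t^{1/2}(0,-1,1)$, because for small $t$

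$$\min_{y_2,y_3}\,[g(y)-\langle\lambda(t),y\rangle]=\tfrac43t^{1/2}|y_1|^{3/2}-\tfrac13t^2.$$

More generally, take any rational $\beta_2,\dots,\beta_n\in(1,2)$ and let

$$f(x)=\sum_{j=2}^n\big[(|x_1|^{\beta_j}-x_j)^++|x_j|^{2/\beta_j}\big]-nx_1^2.$$

This is a composite function with a finite semialgebraic $g$. The origin is not a local minimum, since $f(t,t^{\beta_2},\dots,t^{\beta_n})=-t^2$. On the other hand, $f(x)\le0$ forces

$$|x_1|^{\beta_j}-nx_1^2\le x_j\le n|x_1|^{\beta_j},\qquad j\ge2.$$

Every curve of descent must therefore involve all the prescribed exponents. No fixed finite list of exponents can serve all problems.

## 3. PROOF OF THEOREM 1

The main step is to show that the sublevel sets of a subanalytic convex function shrink along fixed axes.

**Basic Lemma.** *Let $\rho:E\to[0,\infty]$ be convex and subanalytic, with $\rho(0)=0$. Suppose that $\operatorname{dom}\rho$ spans $E$ and $\{\rho\le1\}$ is bounded. Then some dilation is adapted to $\rho$. Its weights are rational, lie in $[0,2]$, and are unique up to order.*

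*Proof.* For $0<t\le1$ and $\ell\in E^*$ put

$$S_t=\{\rho\le t^2\},\qquad N_t(\ell)=\sup_{S_t}|\ell|.$$

By convexity, $S_1$ spans $E$ and $t^2S_1\subset S_t\subset S_1$. So for $\ell\ne0$, (S2) gives

$$N_t(\ell)=c\,t^{\beta(\ell)}(1+o(1)),\qquad c>0,\quad\beta(\ell)\in[0,2]\cap\mathbb Q.$$

Set $\beta(0)=\infty$. Each $N_t$ is a norm, so the sets $L_\beta=\{\ell:\beta(\ell)\ge\beta\}$ form a chain of subspaces. Choose a basis $\{\ell_j\}$ of $E^*$ such that each $L_\beta$ is spanned by the $\ell_j$ it contains. Let $\delta_t$ be the dilation with the dual basis and the weights $\beta_j=\beta(\ell_j)$.

The convex sets $D_t=\delta_t^{-1}S_t$ are uniformly bounded for small $t$, since $\sup_{D_t}|\ell_j|=t^{-\beta_j}N_t(\ell_j)$. By (S2), $\operatorname{dist}(z,D_t)$ has a limit for each $z$. Hence the closures of the $D_t$ converge in the Hausdorff metric to a compact convex set $D$ containing $0$.

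For $0<\tau\le1$, the inclusion $S_{\tau t}\subset S_t$ reads $\delta_\tau D_{\tau t}\subset D_t$. In the limit,

$$\delta_\tau D\subset D,\qquad0<\tau\le1.\tag{3.1}$$

Suppose that $D$ has empty interior. Then a nonzero form $\sum c_j\ell_j$ vanishes on $D$. By (3.1), so does $\sum c_j\tau^{\beta_j}\ell_j$ for every $\tau\in(0,1]$. Distinct powers of $\tau$ are linearly independent. So for some $\beta$ the form

$$\ell=\sum_{\beta_j=\beta}c_j\ell_j$$

is nonzero and vanishes on $D$. Consequently

$$N_t(\ell)=t^\beta\sup_{D_t}|\ell|=o(t^\beta),$$

that is, $\beta(\ell)>\beta$. By the choice of the basis, $\ell$ is then a combination of the $\ell_j$ with $\beta_j>\beta$. This is a contradiction.

Thus the interior of $D$ contains a closed ball. As the $D_t$ are convex, they contain this ball for small $t$. This proves (2.1).

Finally, for any adapted dilation, (2.1) shows that $N_t(\ell)$ lies between two positive multiples of $\max_jt^{\beta_j}|\ell(e_j)|$. So the number of its weights that are at least $\beta$ equals $\dim L_\beta$. This proves uniqueness. ∎

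Convexity also gives

$$\{\rho_t\le c\}\subset c\,\{\rho_t\le1\},\qquad c\ge1.\tag{3.2}$$

In adapted coordinates, pointwise limits commute with minimization. The argument is the usual one for convex functions bounded on a ball; compare [16, Theorem 7.17].

**Lemma.** *Let $\delta_t$ be adapted to $\rho$. Let $\chi_t$ be convex functions that converge pointwise to $\chi$ as $t\to+0$ and satisfy*

$$C^{-1}\rho_t-C\le\chi_t\le C\rho_t+C\tag{3.3}$$

*for some $C>0$. Then $\inf\chi_t\to\inf\chi$.*

*Proof.* Clearly $\limsup_t\inf\chi_t\le\inf\chi$. The number $a=\liminf_t\inf\chi_t$ is finite. Choose $t_i\to0$ and $z_i$ with $\chi_{t_i}(z_i)\to a$. By (3.3), (3.2) and (2.1), the $z_i$ are bounded, and we may assume that $z_i\to z$.

Let $z^0$ be the center of $B$ and let $0<\varepsilon<1$. Write

$$(1-\varepsilon)z+\varepsilon z^0=(1-\varepsilon)z_i+\varepsilon z_i'.$$

Then $z_i'\to z^0$, so $\chi_{t_i}(z_i')\le2C$ for large $i$. By convexity,

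$$\chi((1-\varepsilon)z+\varepsilon z^0)\le(1-\varepsilon)a+2C\varepsilon.$$

Letting $\varepsilon\to0$ gives $\inf\chi\le a$. ∎

*Proof of Theorem 1.* We may take $\bar x=0$, $\bar y=0$ and $g(0)=0$.

**1. Passage to $G$.** We have

$$g(y')+R|y-y'|\ge\langle\bar y^*,y\rangle+(R-|\bar y^*|)\,|y-y'|.\tag{3.4}$$

So the minimum defining $G$ is attained. The function $G$ is convex, subanalytic and $R$-Lipschitz, and

$$\langle\bar y^*,\cdot\rangle\le G\le g,\qquad G(y)=\max_{|y^*|\le R}[\langle y^*,y\rangle-g^*(y^*)].$$

We claim that $f$ and $G\circ F$ have the same lower and the same upper epi-derivatives. One inequality follows from $G\le g$.

For the other, let $t_i\to+0$ and $x_i/t_i\to h$, with $G(F(x_i))-\langle x^*,x_i\rangle\le Ct_i^2$. Write

$$G(F(x_i))=g(y_i)+Rd_i,\qquad d_i=|F(x_i)-y_i|.$$

Since $\langle\bar y^*,F(x_i)\rangle=\langle x^*,x_i\rangle+O(t_i^2)$, (3.4) gives $d_i=O(t_i^2)$. In particular $g(y_i)\to0$. By (H), there is $(x_i',r_i)\in\operatorname{epi}f$ within $\kappa d_i$ of $(x_i,g(y_i))$. Then $x_i'/t_i\to h$ and

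$$f(x_i')-\langle x^*,x_i'\rangle\le g(y_i)-\langle x^*,x_i\rangle+\kappa(1+|x^*|)d_i\le G(F(x_i))-\langle x^*,x_i\rangle.$$

This proves the claim.

**2. Proof of (a).** Fix $h$, put $w=w(h)$, and consider the convex functions

$$\Phi_t(h')=t^{-2}[G(tAh'+t^2w)-t\langle x^*,h'\rangle].$$

They are bounded below by $\langle\bar y^*,w\rangle$. As $G$ is Lipschitz, they differ from the difference quotients of $G\circ F$ by $o(1)$ when $t\to0$ and $h'\to h$. (This is the reduction of [9].)

For $k>0$ put

$$M_k(t)=\inf_{h'}\,[\Phi_t(h')+k|h'-h|^2].$$

If $I_\varepsilon(t)$ is the infimum of $\Phi_t$ over $|h'-h|\le\varepsilon$, then

$$\min\{I_\varepsilon(t),\ k\varepsilon^2+\langle\bar y^*,w\rangle\}\le M_k(t)\le I_\varepsilon(t)+k\varepsilon^2.$$

Therefore, if each $M_k(t)$ has a limit $M_k$ as $t\to+0$, then

$$f''_-(0,x^*;h)=f''_+(0,x^*;h)=\sup_kM_k.\tag{3.5}$$

By (S2), the limit $\Psi^w(z)=\lim_t\Phi_t(t^{-1}\delta_tz)$ exists for every $z$. It is convex in $z$ and bounded below. The functions

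$$\chi_t(z)=\Phi_t(t^{-1}\delta_tz)+k|t^{-1}\delta_tz-h|^2$$

satisfy (3.3), because deleting $w$ changes $\Phi_t$ by at most $R|w|$. By the Lemma, $M_k$ exists and

$$M_k=\inf_z\,[\Psi^w(z)+k|\pi z-h|^2].$$

Put $\theta^w(h')=\inf\{\Psi^w(z):\pi z=h'\}$. Then (3.5) shows that $f$ is twice epi-differentiable and

$$f''(0,x^*;h)=(\operatorname{cl}\theta^{w})(h),\tag{3.6}$$

where $\operatorname{cl}$ denotes the l.s.c. hull.

We have $\theta^w\le\theta^{w'}+R|w-w'|$ for all $w,w'\in Y$, and $w(\cdot)$ is continuous. So (3.6) is also the value at $h$ of the l.s.c. hull of $h'\mapsto\theta^{w(h')}(h')$, which is the function (2.2).

The same inequality shows that the domain of $\operatorname{cl}\theta^w$ does not depend on $w$. It therefore equals the domain of $f''$. A proper convex function agrees with its hull on the relative interior of that domain. This proves (a).

**3. The inequality $\ge$ in (b).** On a ball of vectors $\zeta$ we have $|A^*\Delta_t\zeta|\le t$ for small $t$. Taking differences, we see that $t^\alpha|A^*\eta|=O(t)$ for each basis vector $\eta$ of weight $\alpha$. So $A^*\eta=0$ when $\alpha<1$. In particular $A^*\lambda(t)=x^*$ for $\lambda\in\Lambda$.

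With $y'=t^{-1}F(th')$ we therefore have

$$\phi_t(h')=t^{-2}[g(ty')-t\langle\lambda(t),y'\rangle]+\langle\lambda(t),\,t^{-2}(F(th')-tAh')\rangle.$$

As $t\to0$ and $h'\to h$, the vector $y'$ tends to $Ah$ and the last term tends to $\langle\lambda(0),w\rangle$. This gives the inequality.

**4. The inequality $\le$ in (b).** By Fenchel duality,

$$M_k(t)=\max_{|y^*|\le R}\Big[\langle y^*,w\rangle+\langle p,h\rangle-\frac{|p|^2}{4k}-\frac{g^*(y^*)}{t^2}\Big],\qquad p=\frac{A^*y^*-x^*}{t}.$$

Now let $-\chi_t(\zeta)$ be the bracket at $y^*=\bar y^*+\Delta_t\zeta$, with $\chi_t(\zeta)=\infty$ if $|y^*|>R$. For $|y^*|\le R$ we have

$$t^{-2}\sigma(\Delta_t\zeta)=t^{-2}g^*(y^*)+|p|^2,\qquad g^*\ge0.$$

So these convex functions satisfy (3.3) for $\sigma$ and $\Delta_t$. They have a pointwise limit $\chi$ by (S2), and the Lemma gives $M_k=\sup_\zeta(-\chi(\zeta))$.

Take $\zeta$ with $\chi(\zeta)<\infty$, and let $y^*(t)=\bar y^*+\Delta_t\zeta$. Its residual is $O(t^2)$, so its limit belongs to $\Omega(x^*)$ by lower semicontinuity. Collecting the terms of weight less than 1, we write

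$$y^*(t)=\lambda(t)+t\eta+o(t),\qquad\lambda\in\Lambda.$$

Then $p\to A^*\eta$, and $t^{-2}g^*(y^*(t))$ has a finite limit $a$. Hence

$$-\chi(\zeta)\le\langle\lambda(0),w\rangle+\langle\eta,Ah\rangle-a.$$

On the other hand, $g(ty')\ge t\langle y^*(t),y'\rangle-g^*(y^*(t))$ implies

$$g''_-(0,\lambda;Ah)\ge\langle\eta,Ah\rangle-a.$$

So no $M_k$ exceeds the right side of (2.3). In view of (3.5), the proof is complete. ∎

## 4. AN APPLICATION: MAX-FUNCTIONS WITH DEGENERATE MAXIMA

Let

$$f(x)=\max_{q\in Q}f(q,x),$$

where $Q$ is compact and $f(q,x)$, $f_x(q,x)$, $f_{xx}(q,x)$ are jointly continuous. We write

$$u(q)=f(q,\bar x)-f(\bar x),\qquad v(q)=f_x(q,\bar x)-x^*,$$

$$w(q,h)=\tfrac12f_{xx}(q,\bar x)(h,h),\qquad Q_0=\{u=0\}.$$

Now $\Omega(x^*)$ is the set of probability measures $\mu$ on $Q_0$ with $\int v\,d\mu=0$. We assume throughout that it is nonempty, that is, $x^*\in\partial f(\bar x)$.

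Theorem 3 of [9] asserts that, for critical directions $h$,

$$f''(\bar x,x^*;h)=\max_{\mu\in\Omega(x^*)}\int[e(q,h)+w(q,h)]\,d\mu.\tag{4.1}$$

At boundary points of $Q_0$, Kawasaki's function $e(q,h)$ is the upper limit of $(\langle v(p),h\rangle^+)^2/(4|u(p)|)$ as $p\to q$, $p\notin Q_0$. The hypothesis in [9] is that $Q$ is locally connected and that this upper limit is a limit wherever it is positive.

The assertion is false. Take

$$Q=[0,1],\qquad f(q,x)=x_1q+x_2q^2-q^4,\qquad\bar x=x^*=0.$$

The hypothesis holds for all $h$. For $h=(0,1)$ the quotient is identically $1/4$, so (4.1) gives $1/4$. But $f\ge0$ and $f(-t^{3/2},t)=0$, as one sees by separating the cases $q\le\sqrt t$ and $q\ge\sqrt t$. Hence $f''(0,0;h)=0$. Every parabola with velocity $h$ gives $1/4$, so the example also contradicts Theorem 5(c) of [9].

A correct formula needs measures on a larger set. Given a dilation $\delta_t$ of $X$, let

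$$c_t(q)=\frac{(t^2,\ u(q),\ \delta_t^*v(q))}{|(t^2,\ u(q),\ \delta_t^*v(q))|}.$$

Let $\hat Q$ be the compact set of all limits $(q,s,a,b)$ of sequences $(q_i,c_{t_i}(q_i))$ with $t_i\to+0$. On it, $s\ge0$ and $a\le0$.

Call a dilation with rational weights in $[1,2]$ *regular* if the following two conditions hold.

- **(R1)** There is $z$ such that $a+\langle b,z\rangle<0$ at all points of $\hat Q$ with $s=0$.
- **(R2)** If $\pi z=0$ and $\langle b,z\rangle\le0$ on $\hat Q$, then $z=0$.

These are a Slater condition and a boundedness condition. They involve only limits of individual constraints. Finally, let $\hat\Omega$ be the set of finite nonnegative measures $\nu$ on $\hat Q$ such that

$$\int s\,d\nu=1,\qquad\int\langle b,e_j\rangle\,d\nu=0\quad\text{whenever }\beta_j>1.$$

**THEOREM 2.** *Suppose that $Q$, $u$ and $v$ are subanalytic and $\Omega(x^*)\neq\emptyset$.*

*(a) A dilation is regular if and only if it is adapted to*

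$$\rho(x)=\max_{q\in Q}\,[u(q)+\langle v(q),x\rangle]+|x|^2.$$

*In particular, a regular dilation exists and its weights are unique.*

*(b) The function $f$ is twice epi-differentiable at $\bar x$ with respect to $x^*$. For a regular dilation, $f''(\bar x,x^*;h)=\infty$ if $\pi h\ne h$. If $\pi h=h$, then*

$$f''(\bar x,x^*;h)=\sup_{\nu\in\hat\Omega}\int[a+\langle b,h\rangle+s\,w(q,h)]\,d\nu.\tag{4.2}$$

*(c) For a regular dilation, $f''(\bar x,x^*;\cdot)$ is the l.s.c. hull of*

$$h\mapsto\inf_{\pi z=h}\ \lim_{t\to+0}t^{-2}[f(\bar x+\delta_tz)-f(\bar x)-\langle x^*,\delta_tz\rangle].$$

*Proof.* **1.** We begin with an adapted dilation. One exists by the Basic Lemma, and its weights lie in $[1,2]$ because $\rho(x)\ge|x|^2$.

Fix $h$ and put $\omega=w(\cdot,h)$. As $t\to0$ and $h'\to h$, the quotient $\phi_t(h')$ differs by $o(1)$ from

$$\Phi_t(h')=\max_{q\in Q}\,[t^{-2}u(q)+t^{-1}\langle v(q),h'\rangle+\omega(q)].\tag{4.3}$$

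The limit $\Psi^\omega(z)=\lim_t\Phi_t(t^{-1}\delta_tz)$ exists by (S2) if $\omega$ is a polynomial. It exists for continuous $\omega$ by uniform approximation.

Step 2 of the proof of Theorem 1 now applies, with the lower bound $-\max|\omega|$ and with $\max|\omega-\omega'|$ in place of $R|w-w'|$. It gives twice epi-differentiability, the formula in (c), and

$$f''(\bar x,x^*;h)=(\operatorname{cl}\theta^\omega)(h),\qquad\theta^\omega(h')=\inf_{\pi z=h'}\Psi^\omega(z).$$

**2.** Let $\mathcal E$ be the closed convex set of pairs $(z,r)$ satisfying

$$a+\langle b,z\rangle+s\,\omega(q)\le sr\quad\text{on }\hat Q.\tag{4.4}$$

Passing to the limit in (4.3) shows that $\operatorname{epi}\Psi^\omega\subset\mathcal E$. Conversely, suppose that all the inequalities (4.4) are strict. By compactness they hold with $c_t(q)$ in place of $(s,a,b)$, for all $q$ and small $t$. Then $\Psi^\omega(z)\le r$.

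A strictly feasible pair exists. If the ball $B$ in (2.1) has center $z^0$ and radius $\tau$, then

$$a+\langle b,z^0\rangle+\tau|b|\le s\quad\text{on }\hat Q.$$

Take $r^0>1+\max|\omega|$. Then (4.4) is strict at $(z^0,r^0)$ whenever $(s,b)\neq0$. It is also strict when $(s,b)=0$, since then $a=-1$. This proves (R1). By convexity the strictly feasible pairs are dense in $\mathcal E$, so $\mathcal E$ is the closure of $\operatorname{epi}\Psi^\omega$.

By (2.1) and (3.2), upper bounds on $\Psi^\omega(z)$ and $|\pi z|$ imply a bound on $|z|$. So the map $(z,r)\mapsto(\pi z,r)$ is proper on $\mathcal E$. This proves (R2), since a vector violating it would generate a ray in a fiber of this map. It also shows that the image of $\mathcal E$ is closed, and hence equals $\operatorname{epi}(\operatorname{cl}\theta^\omega)$. Thus, with $\min\emptyset=\infty$,

$$f''(\bar x,x^*;h)=\min\{r:(z,r)\in\mathcal E,\ \pi z=h\}.\tag{4.5}$$

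In particular the value is $\infty$ if $\pi h\neq h$.

**3.** Let $\pi h=h$. Integrating (4.4) gives the inequality $\ge$ in (4.2). For the converse, take a real number $r<f''(\bar x,x^*;h)$. On $\ker\pi$, the function

$$z\mapsto\max_{\hat Q}\,[a+\langle b,h+z\rangle+s(\omega(q)-r)]$$

is positive by (4.5) and coercive by (R2). The optimality condition at its minimum yields a probability measure $\nu$ such that $\int b\,d\nu$ annihilates $\ker\pi$ and

$$\int[a+\langle b,h\rangle+s\omega]\,d\nu>r\int s\,d\nu.\tag{4.6}$$

In the particular case $h=0$, $r=-1$, this forces $\int s\,d\nu>0$, because $a\le0$. Hence $\hat\Omega\ne\emptyset$.

In general, if $\int s\,d\nu>0$ we normalize $\nu$. If $\int s\,d\nu=0$, we add a large multiple of $\nu$ to an element of $\hat\Omega$. In either case (4.6) shows that the supremum in (4.2) exceeds $r$.

**4.** It remains to show that a regular dilation is adapted. By (R1) and compactness, there are a closed ball and a number $r$ such that $a+\langle b,z\rangle<sr$ on $\hat Q$ for all $z$ in the ball. As in step 2, the $\rho_t$ are then uniformly bounded on this ball for small $t$. With (3.2), this gives the first inclusion in (2.1).

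If the second inclusion fails, there are $t_i\to0$ and $z_i$ with

$$\rho_{t_i}(z_i)\le1,\qquad|z_i|\to\infty,\qquad z_i/|z_i|\to z.$$

Then $\pi z=0$. By (S2), the distance from a given point of $\hat Q$ to the graph of $c_t$ has a limit, which must be zero. So this point is a limit of points $(q_i,c_{t_i}(q_i))=(q_i,s_i,a_i,b_i)$ along our sequence $t_i$. Dividing $a_i+\langle b_i,z_i\rangle\le s_i$ by $|z_i|$ gives $\langle b,z\rangle\le0$. This contradicts (R2). ∎

In particular, suppose that $0\in\partial f(\bar x)$ and take $x^*=0$. Quadratic growth holds if and only if, for every nonzero $h$ with $\pi h=h$, some $\nu\in\hat\Omega$ makes the integral in (4.2) positive. The set $Q_0$ may be infinite and singular, and the maxima may be degenerate to any order.

Next we turn to data that are merely smooth.

**THEOREM 3.** *Let $Q$ be a compact $C^\infty$ manifold, possibly with boundary or corners. Let $u,v$ be $C^\infty$ and $\Omega(x^*)\ne\emptyset$. Suppose that $Q_0$ is finite and that, for some $c>0$ and some integer $N$,*

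$$u(q)\le-c|q|^N$$

*in a chart centered at each point of $Q_0$. Let $Q'$ be the disjoint union of small closed coordinate balls in $Q$ about these points. On $Q'$ let $\tilde u,\tilde v$ be the Taylor polynomials of $u,v$ of degree $N$.*

*Then $f$ is twice epi-differentiable at $\bar x$ with respect to $x^*$. Its epi-derivative is given by Theorem 2(b) applied to $Q',\tilde u,\tilde v,w$.*

*Proof.* Define $\tilde\Phi_t$ by (4.3) from the new data. For small enough balls, $\tilde u\le-\frac c2|q|^N$ and

$$|u-\tilde u|+|v-\tilde v|\le C|q|\min\{|u|,|\tilde u|\}.$$

Both $\Phi_t$ and $\tilde\Phi_t$ are at least $-\max|\omega|$. So for bounded $h'$, their maxima are attained where $|u|$, respectively $|\tilde u|$, is $O(t)$. At such points $|q|=O(t^{1/N})$. With $\varepsilon=C't^{1/N}$ and $\tau=(1-\varepsilon)^{-1/2}$, we obtain

$$\Phi_t(h')\le\max_{Q'}\,[(1-\varepsilon)t^{-2}\tilde u+t^{-1}\langle\tilde v,h'\rangle+\omega]=\tilde\Phi_{\tau t}(\tau h').$$

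In the same way $\tilde\Phi_t(h')\le\Phi_{\tau t}(\tau h')$. Here $\tau\to1$, and $t\mapsto\tau t$ is continuous and increasing near $0$. So the two families have the same lower and the same upper epi-limits. ∎

On a manifold without boundary, the growth assumption holds whenever the maximizers are critical points of finite multiplicity. This condition on a germ fails only in infinite codimension [1].

For monomial data the weights can be found by linear programming. Call a multi-index *even* if all its entries are even.

**PROPOSITION.** *Let $Q=[-1,1]^d$ and $v(q)=(q^{a_1},\dots,q^{a_n})$, with distinct nonzero multi-indices $a_j$. Let $-u$ be subanalytic and lie between two positive multiples of a finite sum $\sum_kq^{m_k}$, where the $m_k$ are nonzero and even. Put*

$$\gamma_j=\max_{\xi\in\mathbb R^d_+}\Big[\min\Big\{2,\ \min_k\langle m_k,\xi\rangle,\ \min_{a_i\text{ even}}(1+\langle a_i,\xi\rangle)\Big\}-\langle a_j,\xi\rangle\Big].$$

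*Then the standard basis and the weights $\beta_j=\max\{1,\gamma_j\}$ define a regular dilation.*

*Proof.* Let

$$\Theta(q,t)=t^2+\sum_kq^{m_k}+t\sum_{a_i\text{ even}}q^{a_i}.$$

The substitution $|q_i|=t^{\xi_i}$ shows that $\inf_q\Theta(q,t)/|q^{a_j}|$ lies between two positive multiples of $t^{\gamma_j}$. Note also that $\beta_j=1$ for even $a_j$.

Suppose that $\rho(x)\le t^2$. Then $|x|\le t$, and the polynomial $C\Theta-\sum x_jq^{a_j}$ is nonnegative on $Q$ for a fixed $C$. Its mean over a box $\prod[-r_i,r_i]\subset Q$ is $O(\Theta(r,t))$, because only even monomials contribute.

Rescale the box to $Q$ and use the equivalence of norms on polynomials of bounded degree. For every $a_j$ that is not even, this gives $|x_j|r^{a_j}=O(\Theta(r,t))$, uniformly in $r$. Hence $|x_j|=O(t^{\beta_j})$ for all $j$. This is the second inclusion in (2.1).

For the first inclusion, take $z_j\in[-2\tau,-\tau]$ for even $a_j$, and $|z_j|\le\tau'$ otherwise. We have $t^{\beta_j}|q^{a_j}|\le C\Theta(q,t)$. So $\rho_t(z)\le1$ if first $\tau$ and then $\tau'$ are chosen small. Now apply Theorem 2(a). ∎

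**Example 2.** Let

$$f(x)=\max_{|q|\le1}\,(x_1q^3+x_2q-q^6),\qquad\bar x=x^*=0.$$

The Proposition gives the weights $1$ and $5/3$. Substituting $q=t^{1/3}p$, we find that the limit in Theorem 2(c) is

$$\max_{p\in\mathbb R}\,(z_1p^3+z_2p-p^6).$$

For $z=(10,-12)$ we have

$$10p^3-12p-p^6=5-(p^2-p-1)^2(p^2+2p+5).$$

The maximum is $5$. It is attained at two points of opposite signs, so no change of $z_2$ lowers it. By symmetry and homogeneity,

$$f''(0,0;h)=\begin{cases}h_1^2/20,&h_2=0,\\ \infty,&h_2\neq0.\end{cases}$$

Thus $f(x)-cx_1^2$ has a strict local minimum at $0$ for $c<1/20$ and no local minimum there for $c>1/20$. Every parabola with velocity $(h_1,0)$ gives the value $h_1^2/4$, so a test along parabolas would put the threshold at $1/4$.
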